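\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rnd}[1]{[\![#1]\!]}
\newcommand{\avg}{\textsc{Averaging}}
\newcommand{\favg}{\textsc{Filtered Averaging}}

\title{\textbf{Constant-Memory Community Detection in Clustered Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

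\begin{document}
\maketitle

\begin{abstract}
The \avg{} dynamics finds the communities of clustered volume-regular graphs by running the power method from a random vector (Becchetti, Cruciani, Pasquale and Rizzo, 2019). Its nodes store real numbers and read their labels in a time window that depends on the size $n$ of the network. We show that a constant number of bits per node suffices for approximate recovery. Throughout, weighted degrees are within a constant factor of each other. The update rule may depend on the constants in the assumptions, including the position of the spectral gap, but not on $n$.

Our main result concerns graphs with a bounded number $k$ of communities of comparable volume, a second eigenvalue bounded away from $1$, and $k$ leading eigenvectors that are nearly stepwise and are followed by a constant gap. We give an anonymous finite-state dynamics that, from \emph{every} initial configuration and with high probability, correctly labels all but an arbitrarily small constant fraction of the volume within $\bigO(\log n)$ rounds, and maintains this labeling for exponentially many rounds. A second dynamics, started from a common state, handles any number of communities of at least $\log n$ nodes whose conductance is a small constant times the gap. Its labels are community-sensitive on average over rounds, communities and nodes. A third needs no stepwise structure: under the two gap assumptions of the main result, it approximates the spectral embedding up to an orthogonal map whenever that embedding is bounded. The proofs rest on a dimension-free chain rule for randomized rounding.
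\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral clustering embeds the nodes of a graph in $\R^k$ by means of the first $k$ eigenvectors of its transition matrix, and groups the nodes that land close together. On well-clustered graphs this works because the eigenvectors are nearly \emph{stepwise}, that is, nearly constant on each community~\cite{LOT14,PSZ17}. It is natural to ask how simple the nodes of a network can be if they are to extract this information by themselves.

Becchetti et al.~\cite{BCNPT17} showed that repeated averaging is sometimes enough. In their \avg{} dynamics each node starts from a random sign, keeps replacing its value by the mean of its neighbors' values, and takes the sign of the last change as its label. Becchetti, Cruciani, Pasquale and Rizzo~\cite{BCPR19} extended the analysis to \emph{clustered volume-regular} graphs, whose first $k$ eigenvectors are exactly stepwise. Their labels must be read in a window that depends on $n$, and a constant ratio $\lambda_k/\lambda_{k+1}$ is covered only when $1-\lambda_2=\bigO(1/\log n)$. They leave open the design of a variant of \avg{} with the power of a method that computes $k$ eigenvectors.

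These protocols have simple rules, but they need precise memories. The signal in a random initial vector has size about $n^{-1/2}$ per node and shrinks from then on, so it is read from digits at depth $\Omega(\log n)$. A node with a fixed number of states cannot do this. It has to amplify the signal, and then also to saturate it. On a sparse graph, saturation affects a constant fraction of the nodes in every round, and so it introduces errors of constant size while the signal is still of size $n^{-1/2}$. This paper shows how to prevent such errors from suppressing the signal.

\subsection{Our contributions}
We give three dynamics with a number of states independent of $n$. They use no identifiers, no round counter and no estimate of $n$. In all three results the weighted degrees lie within a constant factor of each other, while the number of neighbors may be anything from a constant to $n-1$.
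\begin{itemize}
\item \emph{Self-stabilizing recovery} (Theorem~\ref{thm:main}). Suppose that each community has a constant fraction of the volume, that $1-\lambda_2$ and $\lambda_k-\lambda_{k+1}$ are bounded below by constants, and that the span of the first $k$ eigenvectors is within a small constant distance of the stepwise vectors. From any initial configuration, with high probability, the communities acquire the distinct labels $1,\dots,k$ in $\bigO(\log n)$ rounds and keep them until round $e^{n/2}$. In each round at most an $\eps$ fraction of the volume is mislabeled. The time bound is optimal (Remark~\ref{rmk:optimal}).
\item \emph{Many communities} (Theorem~\ref{thm:many}). Suppose that $\lambda_{k+1}\le1-\gamma$ for a constant $\gamma$, and that every community has at least $\log n$ nodes and conductance at most a small constant times $\gamma$. One dynamics, started from a common state, serves for all $k$ and all community sizes, with no lower bound on $1-\lambda_2$. Its labels change in every round. On average over $\Theta(\log n)$ rounds, over communities and over nodes, they agree within communities and differ across them. Volume regularity is not needed.
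\item \emph{The spectral embedding} (Theorem~\ref{thm:embedding}). Suppose only that $1-\lambda_2$ and $\lambda_k-\lambda_{k+1}$ are bounded below and that the normalized spectral embedding is bounded. From any initial configuration, with high probability, the nodes compute this embedding in $\bigO(\log n)$ rounds, up to mean square error $\eps$ and an orthogonal map that may depend on the round. For these graphs, this answers the question of~\cite{BCPR19}.
\end{itemize}
Finite memory has a price. Our guarantees concern most nodes, whereas those of~\cite{BCPR19} concern every pair of nodes. Our rules depend on the constants in the assumptions, including the position of the gap, and the number of states is a large constant.

All three dynamics apply a polynomial in the transition matrix, then a nonlinear map, and round at random after each step. The map is chosen so that the undesirable configurations are unstable for the $k$ slow modes. To prove that the instability survives rounding, we show that \emph{expectations} in the rounded system obey the chain rule, up to an error that is small in operator norm for every $n$ (Lemma~\ref{lem:chain}). This lets us bound the law of the slow modes by that of a smooth low-dimensional system with independent Gaussian noise (Lemma~\ref{lem:comparison}), which leaves the unstable regions in logarithmic time.

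\subsection{Further related work}
\paragraph{Decentralized heuristics.}
Asynchronous and sparsified relatives of \avg{} are analyzed in~\cite{BCM18,MMM18,SZ19}, and Kempe and McSherry~\cite{KM04} compute $k$ eigenvectors by a decentralized orthogonal iteration. The memory of these algorithms grows with $n$. Couthures et al.~\cite{CVV26,CMV26} use saturated opinion dynamics for community detection, with real-valued states.

The closest finite-state result we know is due to Cruciani, Natale and Scornavacca~\cite{CNS19}. They show that the \emph{2-Choices} dynamics, from a random start, separates two equal communities of a regular clustered graph with constant probability. They require a cut that carries an $\bigO(n^{-1/2})$ fraction of the edges, and communities with second eigenvalue $\bigO(n^{-1/4})$, which forces polynomial degrees. Shimizu and Shiraga~\cite{SS19} determine when majority rules admit long-lived disagreement on the stochastic block model. We are not aware of an earlier finite-state dynamics that recovers communities on graphs of bounded degree, or from an arbitrary start.

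\paragraph{Origins of the techniques.}
Distributed polynomial filters~\cite{SVF11} and unbiased quantization~\cite{ACR08} are standard. The rule of Section~\ref{sec:many} is inspired by cluster synchronization~\cite{ADP06,PSH14} and by weakly coupled expanding maps~\cite{BS88}. The rule of Section~\ref{sec:embedding} is a saturated form of orthogonal iteration. Using a Gaussian variable to separate a few large eigenvalues from a spectrally small remainder is familiar from Ising models~\cite{KLR22}. Bounding the width of the set of starting points that remain near a saddle follows Jin et al.~\cite{JGN17}.

\subsection{Roadmap}
Section~\ref{sec:prelim} defines the model, the graph classes and the dynamics. Section~\ref{sec:rounding} proves the chain rule. Section~\ref{sec:main} states and proves the main theorem, through two lemmas that are reused for many communities in Section~\ref{sec:many} and for the spectral embedding in Section~\ref{sec:embedding}. Section~\ref{sec:outlook} discusses extensions and open problems.

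\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
Let $G=(V,E,w)$ be an undirected graph with $n$ nodes and nonnegative weights. The volume of a node is $\delta(u)=\sum_v w(u,v)$. We scale the weights so that $\min_u\delta(u)=1$, and we let $\Delta$ be an upper bound on $\max_u\delta(u)$. The transition matrix $P_{uv}=w(u,v)/\delta(u)$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and stationary distribution $\pi(u)=\delta(u)/\sum_v\delta(v)$. We put $P_\tau=((I+P)/2)^\tau$.

A vector $x$ may have entries $x(u)\in\R^d$, and $n\times n$ matrices then act on each of the $d$ coordinates. We write $\norm{x}$ for the Euclidean norm, and
\[
\norm{x}_\pi^2=\sum_u\pi(u)\norm{x(u)}^2,\qquad \overline{x}=\sum_u\pi(u)x(u).
\]
The operator norms induced by $\norm{\cdot}$ and $\norm{\cdot}_\pi$ differ by a factor of at most $\sqrt\Delta$. For a partition $\cV=\{V_1,\dots,V_k\}$ into communities, let $\pi_i=\pi(V_i)$, $n_{\min}=\min_i|V_i|$ and
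\[
\norm{x}_\cV=\max_i\,\norm{x\one_{V_i}}_\pi/\sqrt{\pi_i}.
\]
If $x$ is stepwise, $x(i)$ denotes its value on $V_i$. Logarithms are natural, $n$ is assumed large, and \emph{with high probability} (w.h.p.) means with probability $1-\bigO(1/n)$.

\subsection{Finite-state dynamics}
\begin{definition}[Finite-state dynamics]
A \emph{finite-state dynamics} consists of a finite set of states, an output for each state, and an update rule. In every synchronous round, each node $u$ independently draws its next state. The distribution of that state depends only on the current state of $u$ and on the frequencies of the states of its neighbors, where neighbor $v$ has weight $P_{uv}$.
\end{definition}
As in \avg{}, a node can form weighted averages within a round. Everything it stores or transmits comes from a fixed finite set.

\subsection{Clustered graphs and filters}
\begin{definition}[Filter]
Let $S$ be a subspace of $\R^V$ and $Q$ the $\pi$-orthogonal projection onto $S$. A polynomial $p$ is an \emph{$\eta$-filter for $S$} if $\norm{p(P)-Q}_\pi\le\eta$. If $S$ is the space of stepwise vectors of a partition $\cV$, we call $p$ an $\eta$-filter for $\cV$. Such a filter is \emph{strong} if also $\norm{(p(P)-Q)z}_\cV\le\eta\norm{z}_\infty$ for all $z\in\R^V$.
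\end{definition}

A graph is \emph{volume regular} if, for all $i,j$, the sum $\sum_{v\in V_j}P_{uv}$ is the same for all $u\in V_i$. Equivalently, $P$ preserves the stepwise vectors. It is \emph{clustered} if the eigenvalues of $P$ on this space are $\lambda_1,\dots,\lambda_k$~\cite{BCPR19}. The next lemma provides filters for these graphs, and for well-clustered graphs with no regularity. Its second part follows the structure theorem of~\cite{PSZ17}.

\begin{lemma}[Existence of filters]\label{lem:filters}
Let $\eta,\gamma\in(0,1)$ and $\theta\in(-1,1)$.
\begin{enumerate}
\item[(a)] Some polynomial depending only on $\theta,\gamma,\eta$ is an $\eta$-filter for the span of the first $k$ eigenvectors whenever $\lambda_{k+1}\le\theta$ and $\lambda_k\ge\theta+\gamma$. If $G$ is also clustered volume regular, it is an $\eta$-filter for $\cV$, and a strong $(\eta/\sqrt\beta)$-filter when all $\pi_i\ge\beta$.
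\item[(b)] There are $c=c(\eta)>0$ and a polynomial depending only on $\gamma,\eta$ that is a strong $\eta$-filter for $\cV$ whenever $\lambda_{k+1}\le1-\gamma$ and each community sends at most a fraction $c\gamma$ of its volume to the others.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take a polynomial within $\eta$ of $0$ on $[-1,\theta]$ and within $\eta$ of $1$ on $[\theta+\gamma,1]$. The last claim follows from $\norm{x}_\cV\le\norm{x}_\pi/\sqrt\beta$.

For (b), every stepwise $x$ satisfies $\langle x,(I-P)x\rangle_\pi\le2c\gamma\norm{x}_\pi^2$. Hence $\lambda_k\ge1-2c\gamma$, and the projection $Q'$ onto the first $k$ eigenvectors satisfies $\norm{(I-Q')Q}_\pi^2\le2c$. Since $Q$ and $Q'$ have equal rank, $\norm{Q-Q'}_\pi\le\sqrt{2c}$. For $\tau=\lceil1/(\gamma\sqrt c)\rceil$ we have
\[
\norm{P_\tau-Q'}_\pi\le\max\{\tau c\gamma,\,e^{-\tau\gamma/2}\}\le2\sqrt c,
\qquad\text{so}\qquad \eta':=\norm{P_\tau-Q}_\pi\le4\sqrt c.
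\]
Now let $\norm{z}_\infty\le1$, fix $i$, and write $z=z'+z''$ with $z'=z\one_{V_i}$. Then $\norm{(P_\tau-Q)z'}_\pi\le\eta'\sqrt{\pi_i}$. On $V_i$ we have $Qz''=0$ and $|P_\tau z''|\le1-P_\tau\one_{V_i}\le1$, so
\[
\norm{\one_{V_i}P_\tau z''}_\pi^2\le\langle\one_{V_i},(Q-P_\tau)\one_{V_i}\rangle_\pi\le\eta'\pi_i.
\]
Thus $P_\tau$ gives a strong $(\eta'+\sqrt{\eta'})$-filter, and it suffices to take $c$ small.
\end{proof}

\subsection{Filtered Averaging dynamics}
A \emph{register} holds a fixed number of real coordinates at each node. It has a \emph{range} $b\ge1$, which bounds in absolute value every number that is to be written into it. Given an integer $N$, a number $y\in[-b,b]$ is stored as
\[
\rnd{y}=\frac{2b}{N}\sum_{l=1}^N s_l,\qquad s_1,\dots,s_N\in\{-1,1\}\text{ independent with mean }\frac{y}{2b}.
\]
Thus $\Ex\rnd{y}=y$, and $\rnd{y}$ lies in a \emph{grid} of $N+1$ equally spaced points of $[-2b,2b]$. Vectors are rounded independently in each coordinate.

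A \emph{gate} computes a register from the previous one, using at each node the node's own copy and the weighted average of its neighbors' copies. Algorithm~\ref{alg:main} is a cyclic chain of gates. The functions $\varphi$ and $\Xi$ in it are applied node by node. They are smooth and bounded, with bounded first and second derivatives.

\begin{algorithm}[ht]
\caption{One period of \favg{}; the result of every gate is rounded}\label{alg:main}
\begin{description}
\item[Filter:] From $z_t\in(\R^d)^V$, evaluate $p(P)z_t$ by Horner's rule, which is a chain of linear gates. Call the stored result $x_t$.
\item[Perturbation:] Let $h_t=x_t+\sigma g_t$, where $g_t$ is a fresh standard Gaussian vector. The vector $h_t$ is not stored; it is formed inside the next gate.
\item[Reaction:] This is of one of two kinds.
\begin{enumerate}
\item \emph{Local}: set $z_{t+1}=\rnd{\varphi(h_t)}$.
\item \emph{Global}: write two copies of $\varphi(h_t)$. For $\tau$ gates, carry the first along and apply $(I+P)/2$ to the second, obtaining $y'_t$ and $y''_t$. Set $z_{t+1}=\rnd{\Xi(y'_t,y''_t)}$.
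\end{enumerate}
\end{description}
\end{algorithm}

The last gate is bounded whatever its input, so ranges can be assigned one after another, starting from the register $z$. Let $D$ be the number of gates. By adding identity gates to the filter, we may increase $D$ at will.

No counter is needed to schedule the gates. A node keeps all $D$ registers and executes all $D$ gates in every round, each gate reading what its predecessor wrote in the round before. This is a finite-state dynamics. It runs $D$ independent copies of Algorithm~\ref{alg:main}, which we call \emph{threads}, each advancing by one gate per round. We analyze one thread at a time, from a round in which it writes $z$.

\section{Randomized rounding and the chain rule}\label{sec:rounding}
Let $f$ be a real function of a register of range $b$. A \emph{difference vector} of $f$ at a grid point $y$ is a vector with entries $(f(y+\kappa_je_j)-f(y))/\kappa_j$. Here $e_j$ is the $j$-th basis vector and $\kappa_j=\pm4b/N$, with any choice of signs that stays in the grid. Let $\Gamma(f)$ be the largest Euclidean norm of a difference vector of $f$ at any grid point. This is a seminorm, and $\Gamma(\langle a,\cdot\rangle)=\norm{a}$.

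We write $H'$ for the Jacobian of a smooth map $H$. We call $H$ \emph{$\Lambda$-regular} if everywhere $\norm{H'}\le\Lambda$ and $|\partial_j^2H_i|\le W_{ij}$, for a fixed nonnegative matrix $W$ with $\norm{W}\le\Lambda$.

\begin{lemma}[Chain rule]\label{lem:chain}
Let $y_s=\rnd{H_s(y_{s-1})}$ for $s=1,\dots,\ell$, where the maps $H_s$ are $\Lambda$-regular and all ranges lie in $[1,\Lambda]$. Let $J=H'_\ell(y_{\ell-1})\cdots H'_1(y_0)$. For a function $f$ of the last register, put $\hat f(y_0)=\Ex f(y_\ell)$. There is $C=C(\Lambda,\ell)$, independent of all dimensions, such that for $N\ge C$:
\begin{enumerate}
\item[(a)] $\norm{\nabla\hat f(y_0)-\Ex[J^\T\xi]}\le C\,\Gamma(f)/\sqrt N$, where $\xi$ is a convex combination of difference vectors of $f$ at $y_\ell$;
\item[(b)] if $y_0$ ranges over a grid and always $\norm{J}\le\varrho$, then $\Gamma(\hat f)\le(\varrho+C/\sqrt N)\,\Gamma(f)$;
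\item[(c)] $\Ex\exp(f(y_\ell)-\hat f(y_0))\le\exp(C\,\Gamma(f)^2/N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescaling the registers affects only the constants, so assume that all ranges are $1$. Put $\kappa=4/N$.

\emph{One rounding.} Let $f$ be any function on a grid, $\Gamma=\Gamma(f)$ and $\Psi(y)=\Ex f(\rnd{y})$. Write $f(\rnd y)$ as a multilinear polynomial $\tilde f$ in the signs $s_{j,l}$, where $j$ is a coordinate and $l\le N$. Then $\Psi(y)=\tilde f(\iota y)$, where $(\iota y)_{j,l}=y_j/2$ and so $\norm{\iota}^2=N/4$.

Flipping $s_{j,l}$ moves coordinate $j$ by $\kappa$. Hence, for each $l$, the vector $(\partial_{j,l}\tilde f(s))_j$ is $2/N$ times a difference vector $\xi_l$ of $f$ at $\rnd y$. It follows that
\begin{equation}\label{eq:grad}
\nabla\Psi(y)=\Ex\Big[\frac1N\sum_l\xi_l\Big],\qquad
\sum_{j,l}\big(\partial_{j,l}\tilde f(s)\big)^2\le\frac{4\Gamma^2}{N}.
\end{equation}
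In particular $\norm{\nabla\Psi}\le\Gamma$. By Theorem~\ref{thm:signs},
\begin{equation}\label{eq:conc}
\Var f(\rnd y)\le4\Gamma^2/N,\qquad \Ex\, e^{f(\rnd y)-\Psi(y)}\le e^{8\Gamma^2/N}.
\end{equation}
Expand $\tilde f$ around $\iota y$. The products of centered signs are orthogonal, and each sign has variance at least $3/4$. Using the Hilbert--Schmidt norm on tensors, we get
\begin{equation}\label{eq:tensors}
\sum_{\nu\ge1}\frac{(3/N)^\nu}{\nu!}\norm{\nabla^\nu\Psi(y)}^2
\le\sum_{\nu\ge1}\frac{(3/4)^\nu}{\nu!}\norm{\nabla^\nu\tilde f(\iota y)}^2
\le\Var f(\rnd y)\le\frac{4\Gamma^2}{N}.
\end{equation}

Let $Z$ be a matrix with columns $Z_j$ such that $\omega:=N\norm{Z}^2/3\le1$. The numbers $\nabla^\nu\Psi(y)[Z_j,\dots,Z_j]$ are the diagonal entries of the tensor $(Z^\T)^{\otimes\nu}\nabla^\nu\Psi(y)$. So they form a vector of norm at most $\norm{Z}^\nu\norm{\nabla^\nu\Psi(y)}$. Taylor's formula for the polynomial $\Psi$, the Cauchy--Schwarz inequality and~\eqref{eq:tensors} now give
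\begin{equation}\label{eq:taylor}
\Big(\sum_j\big|\Psi(y+Z_j)-\Psi(y)-\langle\nabla\Psi(y),Z_j\rangle\big|^2\Big)^{1/2}
\le\frac{2\Gamma}{\sqrt N}\Big(\sum_{\nu\ge2}\frac{\omega^\nu}{\nu!}\Big)^{1/2}
\le\sqrt N\,\norm{Z}^2\,\Gamma.
\end{equation}

\emph{One gate.} Let $H$ be $\Lambda$-regular, let $y$ be a grid point, and put $Z_j=H(y+\kappa_je_j)-H(y)$. Then $Z=H'(y)\,\mathrm{diag}(\kappa_j)+\tilde Z$ with $|\tilde Z_{ij}|\le\kappa^2W_{ij}$. Therefore $\norm{\tilde Z}\le\kappa^2\Lambda$ and $\norm{Z}\le2\kappa\Lambda$, and $\omega\le1$ once $N\ge22\Lambda^2$. Apply~\eqref{eq:taylor} at $H(y)$ and divide by $\kappa$. Every difference vector $\xi$ of $\Psi\circ H$ at $y$ then satisfies
\begin{equation}\label{eq:gate}
\norm{\xi-\nabla(\Psi\circ H)(y)}\le\big(\kappa\Lambda+4\sqrt N\kappa\Lambda^2\big)\Gamma\le20\Lambda^2\,\Gamma/\sqrt N.
\end{equation}

\emph{The chain.} Put $f_\ell=f$ and $f_{s-1}(y)=\Ex f_s(\rnd{H_s(y)})$, so that $f_0=\hat f$. By~\eqref{eq:gate}, $\Gamma(f_{s-1})\le(\Lambda+20\Lambda^2)\Gamma(f_s)$, so every $\Gamma(f_s)$ is at most $C\,\Gamma(f)$. By~\eqref{eq:grad},
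\[
\nabla f_{s-1}(y_{s-1})=H'_s(y_{s-1})^\T\,\Ex[\xi^{(s)}\mid y_{s-1}],
\]
where $\xi^{(s)}$ is a convex combination of difference vectors of $f_s$ at $y_s$. For $s<\ell$, inequality~\eqref{eq:gate} lets us replace $\xi^{(s)}$ by $\nabla f_s(y_s)$ at a cost of $C\,\Gamma(f)/\sqrt N$. Iterating proves (a). Claim (b) follows from (a) and~\eqref{eq:gate}. Finally, $f_s(y_s)$ is a martingale, and applying~\eqref{eq:conc} to its increments proves (c).
\end{proof}

\section{Filtered Averaging on clustered graphs}\label{sec:main}
This section proves the following result.

\begin{theorem}\label{thm:main}
For all $\beta,\eps\in(0,1)$ and $\Delta\ge1$ there is $\eta>0$ such that, for every polynomial $p$ and every $\gamma>0$, there are a finite-state dynamics and a constant $C$ with the following property.

Let $G$ have node volumes in $[1,\Delta]$ and $\lambda_2\le1-\gamma$. Let $\cV=\{V_1,\dots,V_k\}$ be a partition with all $\pi_i\ge\beta$, for which $p$ is an $\eta$-filter. Then from every initial configuration, w.h.p., there is a numbering of the communities by $1,\dots,k$ such that, in every round between $C\log n$ and $e^{n/2}$, all nodes outside a set of $\pi$-measure at most $\eps$ output the number of their community.
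\end{theorem}

\begin{remark}[Graphs covered]\label{rmk:covered}
By Lemma~\ref{lem:filters}(a), the filter hypothesis holds for clustered volume-regular graphs with any fixed gap after $\lambda_k$, even if most edges join different communities. Given such a gap, it also holds if the projection onto the first $k$ eigenvectors is merely within $\eta/2$ of the projection onto the stepwise vectors. The dynamics need not know $k$.

One example is the regular block model, in which each node has $a$ neighbors in its own half and $b$ in the other. For fixed $a>b\ge3$ with $a$ even, the gap is present asymptotically almost surely when $(a-b)^2>4(a+b-1)$. This is the condition under which the centralized spectral algorithm of~\cite{BDG16} succeeds.
\end{remark}

\begin{remark}[Logarithmic time is necessary]\label{rmk:optimal}
In that example, for a small $c>0$, all but $o(n)$ nodes have a tree as their neighborhood of radius $c\log n$. Start any dynamics with all nodes in one state. Up to round $c\log n$, the outputs of these nodes are identically distributed, and each is independent of all but $o(n)$ others. By Chebyshev's inequality, each label has asymptotically the same frequency in both communities.
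\end{remark}

We first prove two lemmas, in enough generality for the later sections. They hold in either of the following settings.
\begin{itemize}
\item[(G)] The reaction is global, $\lambda_2\le1-\gamma$, and $p$ is an $\eta$-filter for a $k$-dimensional space $S$ such that $\norm{v}_\infty\le B\norm{v}_\pi$ for all $v\in S$. We put $\norm{\cdot}_*=\norm{\cdot}_\pi$ and $n_*=n$.
\item[(L)] The reaction is local, $S$ is the space of stepwise vectors of $\cV$, $p$ is a strong $\eta$-filter, and $n_{\min}\ge\log n$. We put $\norm{\cdot}_*=\norm{\cdot}_\cV$ and $n_*=n_{\min}$.
\end{itemize}
Let $A=p(P)$ and $\cS=S^d\subseteq(\R^d)^V$, and let $\Pi$ be the \emph{Euclidean} orthogonal projection onto $\cS$. With respect to $\norm{\cdot}_*$, the operator $Q$ has norm $1$, while $\Pi$ and $I-\Pi$ have norm at most $\sqrt\Delta$. The \emph{slow part} of period $t$ is $m_t=\Pi h_t$. We compare its evolution with the map $F\colon\cS\to\cS$ given by
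\[
F(m)=Q\,\Xi\big(\varphi(m),\overline{\varphi(m)}\big)\ \text{ in (G)},\qquad F(m)=\varphi(m)\ \text{ in (L)}.
\]

The parameters are chosen in the following order.
\begin{enumerate}
\item We fix $\Delta,B,d,\varphi,\Xi$ and an accuracy $\eps_1>0$. The constants in $\bigO(\eta)$ depend on these alone.
\item We take $\eta$ small enough in terms of them.
\item Given $p$ and $\gamma$, we take $\tau$ with $(1-\gamma/2)^\tau\le\eta$ in (G), and we fix the gates.
\item We take $\sigma$ small enough, and then $N$ large enough.
\end{enumerate}
No choice depends on $G$ or $n$, and in (L) none depends on $k$.

The \emph{errors} of period $t$ are the vectors $\sigma g_t$ and $x_t-Az_t$, the error of the rounding that produces $z_{t+1}$, and, in (G), the vectors $y'_t-\varphi(h_t)$ and $y''_t-P_\tau\varphi(h_t)$. A period is \emph{quiet} if each of its errors has $\norm{\cdot}_*$-norm at most $\eta$.

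\begin{lemma}[Motion of the slow part]\label{lem:motion}
Given the past, each period is quiet with probability at least $1-5ke^{-3n_*}$. If period $t$ is quiet, then $\norm{m_t-Qz_t}_*\le\eps_1$ and $\norm{x_t-m_t}_*\le\eps_1$. If period $t+1$ is quiet as well, then $\norm{m_{t+1}-F(m_t)}_*\le\eps_1$.
\end{lemma}
\begin{proof}
Each error other than $\sigma g_t$ accumulates through unbiased roundings and linear gates. By Lemma~\ref{lem:chain}(c) with $f$ linear, every error $X$ satisfies, given its input,
\[
\Ex\, e^{\langle a,X\rangle}\le e^{v\norm{a}^2/2}\quad\text{for all }a,\qquad\text{where } v=\max\{\sigma^2,C/N\}.
\]
Let $U$ be $V$ in (G), or a community in (L). We have $\norm{X\one_U}_\pi^2/\pi(U)\le\Delta\norm{X\one_U}^2/|U|$. By Theorem~\ref{thm:subgauss} and Markov's inequality, this exceeds $\eta^2$ with probability at most $e^{-3|U|}$ once $v$ is small. A union bound gives the first claim.

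The entries of $z_t$ are bounded in terms of $\varphi$ and $\Xi$, so $\norm{Az_t-Qz_t}_*=\bigO(\eta)$. In a quiet period $x_t$ and $h_t$ are therefore within $\bigO(\eta)$ of $Qz_t\in\cS$, and hence so is $m_t=\Pi h_t$. In (L) it follows that $z_{t+1}$ is within $\bigO(\eta)$ of $\varphi(m_t)$. In (G) it follows that $y'_t$ and $y''_t$ are within $\bigO(\eta)$ of $\varphi(m_t)$ and $\overline{\varphi(m_t)}$. In both cases $\norm{Qz_{t+1}-F(m_t)}_*=\bigO(\eta)$, and the claims follow for small $\eta$.
\end{proof}

Lemma~\ref{lem:motion} alone cannot break a symmetry, since errors of size $\eps_1$ could hold $m_t$ at an unstable point of $F$ forever. The next lemma rules this out. Its proof uses Lemma~\ref{lem:comparison}, which we state and prove in Subsection~\ref{sec:technical}.

\begin{lemma}[Escape from unstable regions]\label{l:tube}
Let $\mu\ge20$ and $r\ge1$. Let $U_0,\dots,U_T\subseteq\cS$ be convex sets of $\norm{\cdot}_\pi$-diameter at most $10$, and let $\Theta_0,\dots,\Theta_T$ be $\pi$-orthogonal projections of rank $r$ in $\cS$. Suppose that for each $t<T$ there is a linear map $K_t=\Theta_{t+1}K_t\Theta_t$ with
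\[
\norm{K_tv}_\pi\ge\mu\norm{\Theta_tv}_\pi\ \ (v\in\cS),\qquad
\norm{F'(m)-K_t}_\pi\le\mu/10\ \ (m\in U_t).
\]
Then, for every $z_0$, the probability that periods $0,\dots,T$ are quiet and $m_t\in U_t$ for all $t\le T$ is at most
\[
2^{dk(T+1)}\Big(\frac{10\sqrt{\Delta n}}{\sigma}\,\Big(\frac2\mu\Big)^{T}\Big)^{r}.
\]
\end{lemma}
\begin{proof}
Condition on the vectors $(I-\Pi)g_t$ for $t\le T$. We may assume $\norm{\sigma(I-\Pi)g_t}_*\le\sqrt\Delta\,\eta$, since otherwise some period is not quiet. By Lemma~\ref{lem:comparison}, at the cost of the factor $2^{dk(T+1)}$ we may replace $(m_t)$ by the solution of
\begin{equation}\label{eq:ideal}
m_t=R_t(m_0,\dots,m_{t-1})+\zeta_t,\qquad 0\le t\le T.
\end{equation}
Here the $\zeta_t$ are independent centered Gaussian vectors in $\cS$ with covariance $2\sigma^2I$, the term $R_0$ is a constant, and everywhere
\begin{equation}\label{eq:response}
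\Big\lVert\frac{\partial R_{t+1}}{\partial m_t}-F'(m_t)\Big\rVert_\pi\le1,\qquad
\sum_{s<t}\Big\lVert\frac{\partial R_{t+1}}{\partial m_s}\Big\rVert_\pi\le1.
\end{equation}

Fix $\zeta_1,\dots,\zeta_T$, and the component of $\zeta_0$ that is Euclidean-orthogonal to the range of $\Theta_0$. Suppose that two values of the remaining component both give solutions with $m_t\in U_t$ for all $t$. Let $v_t$ be the difference of these solutions, and $\alpha_t=\norm{\Theta_tv_t}_\pi$. We claim that
\[
\norm{(I-\Theta_t)v_t}_\pi\le\alpha_t\ \ (t\le T),\qquad \alpha_{t+1}\ge(\mu/2)\alpha_t\ \ (t<T).
\]
The first inequality holds at $t=0$. Assume the first up to time $t$ and the second before time $t$, so that $\norm{v_s}_\pi\le\sqrt2\,\alpha_t$ for all $s\le t$. The segment between the two solutions lies in $U_0\times\dots\times U_T$. Integrating~\eqref{eq:response} along it gives
\[
\norm{v_{t+1}-K_tv_t}_\pi\le(\mu/10+2)\sqrt2\,\alpha_t\le(\mu/2)\alpha_t.
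\]
The vector $K_tv_t$ lies in the range of $\Theta_{t+1}$ and has norm at least $\mu\alpha_t$. This completes the induction.

Since $\alpha_T\le10$, we obtain $\norm{v_0}\le\sqrt{\Delta n}\,\alpha_0\le10\sqrt{\Delta n}\,(2/\mu)^T$. So the remaining component of $\zeta_0$ must lie in an $r$-dimensional cube with this side length. Its density is at most $\sigma^{-r}$, which proves the lemma.
\end{proof}

From now on $\psi\colon\R\to[-1,1]$ is a fixed smooth, odd, nondecreasing function with $\psi(s)=s$ for $|s|\le1/2$ and $\psi(s)=1$ for $s\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use setting (G) with $S$ the stepwise vectors, $d=1$ and $B=\beta^{-1/2}$. Note that $k\le1/\beta$. Let $M=20\cdot2^{1/\beta}/\beta$, and let $\eps_1$ be small in terms of $\beta$ and $\eps$.

\emph{The reaction.} Each community will move to a smoothed version of its rank,
\[
F_0(m)(i)=\sum_j\pi_j\,\psi\big(M(m(i)-m(j))\big).
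\]
Choose a polynomial $\tilde\psi$ within $\eps_1$ of $s\mapsto\psi(Ms)$ in the $C^1$ norm on $[-10,10]$. Let $\varphi(h)$ list the powers of $h$ up to the degree of $\tilde\psi$. Let $\Xi$ be the bilinear form with $\Xi(\varphi(h),\varphi(h'))=\tilde\psi(h-h')$. Modify $\varphi$ and $\Xi$ away from the arguments that arise for $\norm{m}_\infty\le5$, so that both have compact support and $|\Xi|\le2$. For $\norm{m}_\infty\le5$ we then have
\[
\norm{F(m)-F_0(m)}_\infty\le\eps_1,\qquad\norm{F'(m)-F'_0(m)}_\pi\le2\eps_1.
\]

By Lemma~\ref{lem:motion}, w.h.p.\ all periods up to round $e^{n/2}$ are quiet. We work on this event. The register $z$ has range $2$, so $\norm{Qz_t}_\infty\le4$ and $\norm{m_t}_\infty\le5$. Hence
\begin{equation}\label{eq:orbit}
\norm{m_{t+1}-F_0(m_t)}_\infty\le(B+1)\eps_1\le\beta/8.
\end{equation}

\emph{Broken ties stay broken.} Call $i\ne j$ \emph{tied} in period $t$ if $|m_t(i)-m_t(j)|<1/(2M)$. Suppose that $m_t(i)-m_t(j)\ge1/(2M)$. Every term of the sum $F_0(m_t)(i)-F_0(m_t)(j)$ is nonnegative, and the terms with indices $i$ and $j$ contribute at least $(\pi_i+\pi_j)/2\ge\beta$. By~\eqref{eq:orbit},
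\[
m_{t+1}(i)-m_{t+1}(j)\ge3\beta/4\ge2/M.
\]
So an untied pair keeps its order, and is at distance at least $2/M$ in all later periods.

\emph{Ties are broken.} Suppose that the set of tied pairs is nonempty and unchanged during $T+2$ consecutive periods. In the last $T+1$ of them, untied pairs are at distance at least $2/M$. The ties therefore partition the communities into classes, and the classes have a fixed order. There are at most $k^k$ such ordered partitions. For each one, let $U$ be the set of $m\in\cS$ with $\norm{m}_\infty\le5$ whose values differ by less than $1/(2M)$ within classes, and by at least $2/M$ between classes, in the given order.

The set $U$ is convex. On it, $F'_0$ equals the map $K$ given by
\[
(Kv)(i)=M\sum_{j\text{ in the class of }i}\pi_j\,\big(v(i)-v(j)\big).
\]
Let $\Theta$ be the $\pi$-orthogonal projection onto the stepwise vectors with $\pi$-mean zero on every class. Its rank is at least $1$, and we have $K=\Theta K\Theta$ and $\norm{Kv}_\pi\ge M\beta\norm{\Theta v}_\pi$. Apply Lemma~\ref{l:tube} with $\mu=M\beta\ge20\cdot2^k$ and $T=\lceil2\log n\rceil$. The event under consideration has probability at most
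\[
k^k\,2^{k(T+1)}\,\frac{10\sqrt{\Delta n}}{\sigma}\,(10\cdot2^k)^{-T}=\bigO(1/n).
\]
Thus, w.h.p., no ties remain after $k^2(T+2)$ periods. From the next period on, $F_0(m_t)$ is a fixed vector $c$, with $c(i)=\sum_j\pi_j\,\mathrm{sgn}(m_t(i)-m_t(j))$. Its values are at least $2\beta$ apart.

Let $\rho=\min\{\eps,\beta\}/100$, and call a node $u\in V_i$ \emph{accurate} in period $t$ if $|x_t(u)-c(i)|\le\beta/10$. In every later period $\norm{x_t-c}_\pi\le(B+2)\eps_1$. For small $\eps_1$, the inaccurate nodes therefore have measure at most $\rho$. All this holds for each of the $D$ threads, though $c$ may depend on the thread.

\emph{Reading the ranks.} We add registers that depend on $x$ through a chain without feedback, so that their initial contents disappear after a constant number of rounds. They use the following \emph{census}. Given a quantity with finitely many possible values at each node, the indicator of each value is passed through a constant number of rounded gates $(I+P)/2$. Each node keeps a delayed copy of its own value meanwhile. Take enough gates and fine enough rounding. Since $\lambda_2\le1-\gamma$, the first step in the proof of Lemma~\ref{lem:motion} and Chebyshev's inequality give the following, with probability $1-\bigO(e^{-3n})$ in each round: all nodes outside a set of measure $\rho/D$ learn the $\pi$-measure of every value to within $\beta/20$.

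Round $x(u)$ to the nearest multiple of $\beta/2$, and take a census of the result. The accurate nodes of a community occupy one value or two adjacent values, one of which has measure at least $(\beta-\rho)/2$. The values occupied in this way by different communities are more than $\beta$ apart. All other values have measure at most $\rho$.

Each node keeps the values whose estimated measure is at least $\beta/4$, merges adjacent ones into groups, and numbers the groups in increasing order. Its \emph{rank} is the number of the group nearest to its own value. Outside a set of measure $2\rho$, this is the position of its community in the order of the current thread. (Whenever an instruction is undefined, the node uses the value $1$.)

\emph{Making the output constant in time.} Different threads may order the communities differently, so the ranks of the communities are only periodic, with period $D$. We choose $D$ to be a prime larger than $1/\beta$. The last $D$ ranks of community $i$ form a word $w_i$, which is shifted cyclically in each round. The words of different communities differ in every position.

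For each $0\le s<D$, take a census of the pair formed by a node's current rank and its rank $s$ rounds earlier. A pair that belongs to a community has measure at least $\beta-4\rho$, and any other pair has measure at most $4\rho$. So all nodes outside a set of measure $3\rho$ learn the set $\mathcal W=\{w_1,\dots,w_k\}$, and identify their own word by its current rank.

A node chooses a cyclic shift that makes the sorted list of $\mathcal W$ lexicographically least. It outputs the first letter of its own word under that shift. If two shifts attain the minimum, then $\mathcal W$ is invariant under all shifts, because $D$ is prime. Since $k<D$, all the words are then constant and the choice does not matter. Hence the output assigned to a community is the same in every round, and different communities get different outputs in $\{1,\dots,k\}$.
\end{proof}

\subsection{Proofs for Lemma~\ref{l:tube}}\label{sec:technical}
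It remains to justify the comparison with~\eqref{eq:ideal}. We do so by cutting the feedback through the slow part and treating $m_t$ as an external input.

\begin{lemma}[Comparison with a smooth system]\label{lem:comparison}
In setting (G) or (L), fix $z_0$ and condition on the vectors $g_t^\perp=(I-\Pi)g_t$ for $t\le T$. Suppose that $\norm{\sigma g_t^\perp}_*\le\sqrt\Delta\,\eta$ for these $t$. Then there are smooth maps $R_t$ satisfying~\eqref{eq:response} such that the density of $(m_0,\dots,m_T)$ is at most $2^{dk(T+1)}$ times the density of the solution of~\eqref{eq:ideal}.
\end{lemma}
\begin{proof}
In this proof $C$ denotes constants that do not depend on $G$, $T$, $\sigma$ or $N$. For a deterministic sequence $m=(m_0,\dots,m_T)$ in $\cS$, the \emph{driven process} is Algorithm~\ref{alg:main} with the perturbation step replaced by
\[
h_t=m_t+(I-\Pi)x_t+\sigma g_t^\perp.
\]
Let $\Ex_m$ denote expectation in this process, and define
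\[
R_t=\Ex_m[\Pi x_t]=\Pi A\,\Ex_m[z_t].
\]
This is a smooth function of $m_0,\dots,m_{t-1}$ only.

The gates of the driven process are $C$-regular, uniformly in $m$. This is clear for the linear gates and for $\Xi$. For the gate $x_t\mapsto\varphi(h_t)$, the second derivatives are bounded by a constant times the squared entries of $I-\Pi$. The matrix of these squares has row and column sums at most $1$, so its norm is at most $1$.

Let $J_t$ be the product of the Jacobians of the reaction gates from $h_t$ to $z_{t+1}$, evaluated along the run. Thus
\[
J_t=\varphi'(h_t)\ \text{ in (L)},\qquad
J_t=\big(\partial_1\Xi(y'_t,y''_t)+\partial_2\Xi(y'_t,y''_t)P_\tau\big)\varphi'(h_t)\ \text{ in (G)},
\]
where the derivatives act node by node. We always have $\norm{J_t}\le L$, for some $L$ depending only on $\varphi$, $\Xi$ and $\Delta$.

\emph{Step 1: the driven process forgets its past.} Let $(\cT_tf)(z)=\Ex_m[f(z_{t+1})\mid z_t=z]$. The product of the Jacobians over a period is $J_t(I-\Pi)A=J_t(I-\Pi)(A-Q)$. By Lemma~\ref{lem:chain}(b),
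\begin{equation}\label{eq:contract}
\Gamma(\cT_tf)\le\vartheta\,\Gamma(f),\qquad
\vartheta:=L\sqrt\Delta\,\eta+\frac{C}{\sqrt N}\le\frac{1}{4\Delta(L+1)},
\end{equation}
where the last inequality holds for small $\eta$ and large $N$. For $a\in\cS$ let $f_a(z)=\langle a,Az\rangle$. Then $\Gamma(f_a)\le2\sqrt\Delta\norm{a}$.

\emph{Step 2: proof of~\eqref{eq:response}.} For $s\le t$ put $f=\cT_{s+1}\cdots\cT_tf_a$ and $\hat f(h)=\Ex[f(z_{s+1})\mid h_s=h]$. Then $\langle a,R_{t+1}\rangle=\Ex_m\hat f(h_s)$. Neither $\hat f$ nor the law of $h_s-m_s$ depends on $m_s$. Lemma~\ref{lem:chain}(a), applied to the reaction gates, and~\eqref{eq:contract} therefore give
\[
\Big\lVert\frac{\partial R_{t+1}}{\partial m_s}\Big\rVert_\pi\le2\Delta(L+1)\,\vartheta^{t-s}.
\]
Summing over $s<t$ proves the second inequality in~\eqref{eq:response}.

For $s=t$ every difference vector of $f=f_a$ equals $A^\T a$. So the same lemma shows that $\partial R_{t+1}/\partial m_t$ is within $C/\sqrt N$ of the restriction of $\Ex_m[\Pi AJ_t]$ to $\cS$. This in turn is within $\bigO(\eta)$ of the restriction of $\Ex_m[QJ_t]$.

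The rounding errors of the driven process obey the same bounds as in Lemma~\ref{lem:motion}. So with probability $1-5ke^{-3n_*}=1-o(1)$, those of period $t$ are all at most $\eta$. On this event
\[
\norm{h_t-m_t}_*=\norm{(I-\Pi)(x_t-Qz_t)+\sigma g_t^\perp}_*=\bigO(\eta),
\]
and we claim that $QJ_t$ is within $\bigO(\eta)$ of $F'(m_t)$ as an operator on $\cS$.

In (L) both operators are block diagonal. The $i$-th block of $QJ_t$ is the $\pi$-mean of $\varphi'(h_t(u))$ over $V_i$, which is within $\bigO(\eta)$ of $\varphi'(m_t(i))$.

In (G), let $v\in\cS$ with $\norm{v}_\pi=1$, so that $\norm{v(u)}\le B$ for all $u$. The vector $v^*=\varphi'(m_t)v$ has bounded entries, and $\norm{\varphi'(h_t)v-v^*}_\pi=\bigO(\eta)$. Hence also $\norm{P_\tau\varphi'(h_t)v-\overline{v^*}}_\pi=\bigO(\eta)$. So $J_tv$ is within $\bigO(\eta)$ of
\[
\partial_1\Xi(y'_t,y''_t)\,v^*+\partial_2\Xi(y'_t,y''_t)\,\overline{v^*}.
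\]
Because $v^*$ has bounded entries, replacing $(y'_t,y''_t)$ by $(\varphi(m_t),\overline{\varphi(m_t)})$ costs another $\bigO(\eta)$. Applying $Q$ to the result gives $F'(m_t)v$, which proves the claim.

The complementary event contributes $o(1)$, since $\norm{J_t}\le L$. This proves the first inequality in~\eqref{eq:response}.

\emph{Step 3: the driven process is concentrated.} Let $X=(\Pi x_t-R_t)_{t\le T}$ and $a=(a_t)\in\cS^{T+1}$. Then $\langle a,X\rangle=\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\sum_t\langle a_t,x_t-Az_t\rangle,\qquad
\Sigma_2=\sum_t\big(f_{a_t}(z_t)-\Ex_mf_{a_t}(z_t)\big).
\]
Applying Lemma~\ref{lem:chain}(c) to the filter in each period gives $\Ex_me^{2\Sigma_1}\le e^{C\norm{a}^2/N}$. The Doob martingale of $\Sigma_2$ along the Markov chain $(z_s)$ has increments
\[
\Phi_s(z_s)-(\cT_{s-1}\Phi_s)(z_{s-1}),\qquad\text{where }\ \Phi_s=\sum_{t\ge s}\cT_s\cdots\cT_{t-1}f_{a_t}.
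\]
By~\eqref{eq:contract}, $\Gamma(\Phi_s)\le2\sqrt\Delta\sum_{t\ge s}\vartheta^{t-s}\norm{a_t}$. Young's convolution inequality then gives $\sum_s\Gamma(\Phi_s)^2\le16\Delta\norm{a}^2$. By Lemma~\ref{lem:chain}(c) again, $\Ex_me^{2\Sigma_2}\le e^{C\norm{a}^2/N}$.

For $N\ge4C/\sigma^2$, the Cauchy--Schwarz inequality yields $\Ex_me^{\langle a,X\rangle}\le e^{\sigma^2\norm{a}^2/4}$. With $\ell=dk(T+1)$, Theorem~\ref{thm:subgauss} gives
\begin{equation}\label{eq:square}
\Ex_m\exp\big(\norm{X}^2/(2\sigma^2)\big)\le2^{\ell/2}.
\end{equation}

\emph{Step 4: restoring the feedback.} In the true process $m_t=\Pi x_t+\sigma\Pi g_t$. The vector $\Pi g_t$ is a standard Gaussian in $\cS$, independent of the past and of every $g_s^\perp$. Given $x_t$ and $m_t$, the registers up to $x_{t+1}$ have the same law as in the driven process. Multiply these conditional laws and sum over the contents of the registers. The density of $(m_0,\dots,m_T)$ at $m$ is then exactly
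\[
(2\pi\sigma^2)^{-\ell/2}\;\Ex_m\exp\Big(-\frac{\norm{m-R(m)-X}^2}{2\sigma^2}\Big),
\qquad R(m)=(R_t)_{t\le T}.
\]
We have $\norm{m-R(m)-X}^2\ge\frac12\norm{m-R(m)}^2-\norm{X}^2$. By~\eqref{eq:square}, the density is at most
\[
2^{\ell}\cdot(4\pi\sigma^2)^{-\ell/2}\exp\Big(-\frac{\norm{m-R(m)}^2}{4\sigma^2}\Big),
\]
which is $2^\ell$ times the density of the solution of~\eqref{eq:ideal}.
\end{proof}

\section{Many communities}\label{sec:many}
Theorem~\ref{thm:main} compares the communities through global averages, which requires them to be few and well connected to each other. Without these assumptions we aim at the goal of~\cite{BCPR19}: a sequence of labels on which nodes mostly agree if they share a community, and differ otherwise. There the sequence comes from $\Theta(\log n)$ independent runs of \avg{}. Here it comes from consecutive rounds of one run, in which each community follows its own orbit of an expanding map of the circle.

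\begin{theorem}\label{thm:many}
For all $\eps\in(0,1)$ and $\Delta\ge1$ there is $\eta>0$ such that, for every polynomial $p$, there are a finite-state dynamics, an initial state and a constant $C$ with the following property.

Let $G$ have node volumes in $[1,\Delta]$. Let $\cV$ be a partition into any number $k\ge2$ of communities with $n_{\min}\ge\log n$, for which $p$ is a strong $\eta$-filter. Start every node in the initial state, and fix an interval $\mathcal I\subseteq[C,e^{n_{\min}}]$ of at least $C\log n$ rounds. Then w.h.p.\ the run satisfies the following. Choose a round of $\mathcal I$ and indices $i\ne j$ uniformly. Choose $u,u'\in V_i$ and $v\in V_j$ independently, in proportion to their volumes. In that round, $u$ and $u'$ have the same output with probability at least $1-\eps$, while $u$ and $v$ have the same output with probability at most $\eps$.
\end{theorem}

By Lemma~\ref{lem:filters}(b), the filter hypothesis holds when $\lambda_{k+1}\le1-\gamma$ and all conductances are at most $c(\eps,\Delta)\gamma$. The number of states then depends only on $\eps$, $\Delta$ and $\gamma$.

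\begin{proof}
Let $\rho=\eps/8$. We use setting (L) with $d=2$, and identify $\R^2$ with $\mathbb C$. Let $q\ge5$ be an integer, chosen below in terms of $\rho$, and let $M=q^2$. Let $\varphi$ be a smooth map into the closed unit disc with
\[
\varphi(h)=(h/|h|)^M\qquad\text{for }|h|\ge1/2.
\]
Divide the plane into $q$ equal sectors. A node outputs the sector that contains its entry of the register $x$.

Initially every register holds a special blank symbol. A gate that reads a blank writes a blank, except for the reaction, which writes $1$. (This is a grid point if $4$ divides $N$.) So every thread starts from $z_0=\one$ within $D$ rounds.

By Lemma~\ref{lem:motion}, some period up to round $e^{n_{\min}}$ fails to be quiet with probability $\bigO(ke^{-2n_{\min}})=\bigO(1/n)$. If none fails, induction shows that every $m_t(i)$ is within $\eps_1$ of the unit circle.

\emph{Every itinerary is unlikely.} Let $c_0\ge16$ be a large absolute integer, and let $\Omega$ consist of $c_0M$ equally spaced points on the circle. Let $\omega_t(i)$ be a point of $\Omega$ nearest to $m_t(i)$. Near the circle, the first derivative of $\varphi$ is at most $2M$ and the second is $\bigO(M^2)$. For $\eps_1\le1/(2c_0M)$ we obtain
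\begin{equation}\label{eq:net}
|m_t(i)-\omega_t(i)|\le\frac{4}{c_0M},\qquad|\omega_{t+1}(i)-\omega_t(i)^M|\le\frac{13}{c_0}.
\end{equation}

Fix a thread, and renumber as $0,\dots,T$ the periods in which it writes $x$ during $\mathcal I$. Fix a sequence $\omega_0,\dots,\omega_T\in\Omega^k$ that satisfies the second inequality in~\eqref{eq:net}. Let $U_t$ be the product of discs defined by the first. Let $\Theta_t$ project coordinate $i$ onto the tangent direction $\mathrm i\omega_t(i)$, where $\mathrm i$ is the imaginary unit, and put
\[
(K_tv)(i)=M\,\langle v(i),\mathrm i\omega_t(i)\rangle\,\mathrm i\omega_{t+1}(i).
\]
For $|\omega|=1$ we have $\varphi'(\omega)v=M\langle v,\mathrm i\omega\rangle\,\mathrm i\omega^M$. So on $U_t$ we have $\norm{F'-K_t}_\pi=\bigO(M/c_0)$, with an absolute constant, and this is at most $M/10$ by the choice of $c_0$. Apply Lemma~\ref{l:tube} with $\mu=M$ and $r=k$. The probability that all periods are quiet and this sequence occurs is at most
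\begin{equation}\label{eq:itinerary}
4^{k(T+1)}\big(C_1\sqrt n\,(2/M)^T\big)^k,\qquad C_1=10\sqrt\Delta/\sigma.
\end{equation}

\emph{Few itineraries are bad.} Call $\omega\in\Omega^k$ \emph{bad} if at least $\rho k$ of its entries are within angle $q^{-2}$ of a sector boundary, or if at least a fraction $\rho$ of its pairs of entries share a sector. In the second case, some entry shares its sector with at least $\rho(k-1)\ge\rho k/2$ others.

Each sector contains at most a fraction $2/q$ of $\Omega$, and so does the neighborhood of the boundaries. The fraction of bad vectors is therefore at most
\[
2^k(2/q)^{\rho k}+k\,2^k(2/q)^{\rho k/2}\le\alpha^k,\qquad\alpha:=4(2/q)^{\rho/2}.
\]
Choose $q$ so large that $16c_0\alpha^\rho\le1/2$. At most $2^{T+1}(c_0M\alpha^\rho)^{k(T+1)}$ sequences have at least $\rho(T+1)$ bad terms. By~\eqref{eq:itinerary}, their total probability is at most
\[
\big(C_1M\sqrt n\,(16c_0\alpha^\rho)^{T+1}\big)^k\le\big(C_1M\sqrt n\,2^{-T}\big)^k\le1/n,
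\]
provided $C$ is large. So w.h.p., in every thread, at most a fraction $\rho$ of the $\omega_t$ are bad.

\emph{The outputs.} Suppose that $\omega_t(i)$ is at angle more than $q^{-2}$ from every boundary. By~\eqref{eq:net}, each $u\in V_i$ with $|x_t(u)-m_t(i)|\le1/(4q^2)$ outputs the sector of $\omega_t(i)$. The other nodes carry at most a fraction $16q^4\eps_1^2$ of the volume of $V_i$, which is at most $\rho$ for small $\eps_1$.

Thus each of the random nodes $u,u',v$ outputs the sector assigned to its community with probability at least $1-3\rho$. The sectors assigned to $i$ and $j$ coincide with probability at most $2\rho$. Both claims follow.
\end{proof}

\section{Graphs without stepwise eigenvectors}\label{sec:embedding}
Let $Y$ be the $n\times k$ matrix whose columns are $\pi$-orthonormal eigenvectors of $P$ for $\lambda_1,\dots,\lambda_k$. Its rows $Y(u)$ form the spectral embedding of $G$. A finite-state node has bounded outputs, so we assume that these rows are bounded. We make no assumption about partitions.

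\begin{theorem}\label{thm:embedding}
For all $k\ge2$, $B,\Delta\ge1$, $\eps,\gamma\in(0,1)$ and $\theta\in(-1,1)$, there are a finite-state dynamics with outputs in $\R^k$ and a constant $C$ with the following property. Let $G$ have node volumes in $[1,\Delta]$, and suppose that
\[
\lambda_2\le1-\gamma,\qquad\lambda_k\ge\theta+\gamma,\qquad\lambda_{k+1}\le\theta,\qquad\max_u\norm{Y(u)}\le B.
\]
Then from every initial configuration, w.h.p., in every round between $C\log n$ and $e^{n/2}$ the outputs $x$ satisfy $\norm{x-YO}_\pi\le\eps$ for some orthogonal matrix $O$, which may depend on the round.
\end{theorem}
\begin{proof}
We use setting (G) with $S$ the column space of $Y$, $d=k$, and $p$ from Lemma~\ref{lem:filters}(a). Nodes output the register $x$. An element $m=YX$ of $\cS$ is identified with the $k\times k$ matrix $X$, so that $\norm{m}_\pi$ is the Frobenius norm $\norm{X}_F$. We write $m_t=YX_t$. Below, $M$ is large in terms of $k$, $\eps_1\le M^{-2}$, and $C_k$ denotes constants that depend only on $k$.

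\emph{The reaction.} Let $\chi$ be the smooth function with $\chi(s^2)=\psi(Ms)/s$ for $s>0$ and $\chi=M$ on $(-\infty,0]$. For a row vector $h$ put $\varphi(h)=(h,h^\T h)$. Let $\Xi$ take $h$ from its first argument and a symmetric matrix $\Sigma$ from its second, and return $h\chi(\Sigma)$. Then
\[
F(X)=X\chi(X^\T X),
\]
so $F$ keeps the singular vectors of $X$ and replaces each singular value $s$ by $\psi(Ms)$. The rows of $YF(X)$ have norm at most $B$. We modify $\varphi$ and $\Xi$ away from the arguments that arise for $\norm{X}_F\le5B\sqrt k$, so that both have compact support and $\norm{\Xi}\le2B$.

W.h.p.\ all periods up to round $e^{n/2}$ are quiet, and we work on this event. Then $\norm{X_t}_F\le\norm{z_t}_\pi+\eps_1\le5B\sqrt k$, and $\norm{X_{t+1}-F(X_t)}_F\le\eps_1$. By Weyl's inequality, the $j$-th singular value of $X_{t+1}$ is within $\eps_1$ of $\psi(Ms)$, where $s$ is the $j$-th singular value of $X_t$.

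Call a singular value \emph{small} if it is less than $1/(2M)$. One that is not small is at least $2/M$ in the next period, and within $\eps_1$ of $1$ in all periods after that. So the number of small singular values never increases.

\emph{Small singular values disappear.} Suppose that this number equals $r\ge1$ during $T+4$ consecutive periods. Discard the first two periods and the last. In the remaining ones, every small singular value is at most $M^{-2}$, since it is still small one period later. So $X_t$ is within $\sqrt k/M^2$ of the compact set $\mathcal M_r$ of matrices with $k-r$ singular values equal to $1$ and $r$ equal to $0$. Moreover $\norm{X_{t+1}-X_t}_F\le C_k/M$.

Take a maximal $1/(8M)$-separated subset of $\mathcal M_r$. Each $X_t$ lies in a ball $U_t$ of radius $1/(4M)$ around one of its points $W_t$, and $\norm{W_{t+1}-W_t}_F\le C_k/M$. By a volume bound, there are at most $C_k$ choices for $W_{t+1}$ given $W_t$.

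On $U_t$ we have $F=F_1+MF_2$. Here $F_1$ replaces the singular values near $1$ by $1$ and those near $0$ by $0$, while $F_2$ replaces those near $1$ by $0$ and keeps those near $0$. Both maps are smooth on a fixed neighborhood of $\mathcal M_r$, and neither depends on $M$. The derivative $F'_2(W_t)$ is the orthogonal projection
\[
\Theta_t\colon Z\mapsto(I-W_tW_t^\T)\,Z\,(I-W_t^\T W_t),
\]
which has rank $r^2$. Put $K_t=M\Theta_{t+1}\Theta_t$. Since $\norm{\Theta_{t+1}-\Theta_t}_\pi\le C_k/M$, we have $\norm{F'-K_t}_\pi\le C_k$ on $U_t$, and $\norm{K_tZ}_F\ge(M/2)\norm{\Theta_tZ}_F$ for large $M$.

Apply Lemma~\ref{l:tube} with $\mu=M/2$ and $T=\lceil2\log n\rceil$, and sum over $r$ and the sequences $(W_t)$. The event under consideration has probability
\[
\bigO\Big(\sqrt n\,\big(C_k\,2^{k^2}\cdot4/M\big)^T\Big)=\bigO(1/n)
\]
when $M$ is large in terms of $k$. Hence w.h.p., after $k(T+4)+2$ periods, all singular values of $X_t$ stay within $\eps_1$ of $1$. Then $\norm{x_t-YO}_\pi\le(\sqrt k+1)\eps_1\le\eps$ for the orthogonal factor $O$ of $X_t$, provided $\eps_1$ is small. A union bound over the threads completes the proof.
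\end{proof}

\section{Discussion and Outlook}\label{sec:outlook}
The \avg{} dynamics keeps its signal in the low-order digits of each node. Our dynamics keep it in averages over whole communities, which carry $\Theta(\log n)$ digits even though no single node does. Lemma~\ref{lem:comparison} shows that, given a filter, these averages can be steered by a smooth map without losing its instabilities. Designing a finite-state dynamics then comes down to designing that map.

\paragraph{Other graph classes.}
The proofs do not use the position of the stepwise eigenvalues in the spectrum. In a volume-regular graph, a filter exists whenever the stepwise eigenvalues and the remaining ones lie in two prescribed disjoint compact sets. Under its other hypotheses, Theorem~\ref{thm:main} therefore also covers bipartite and multipartite volume-regular graphs with such a separation.

\paragraph{Outlook.}
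We do not know whether a finite-state dynamics can label \emph{every} node correctly on sparse clustered graphs, or whether it can do without advance knowledge of where the gap lies. The bounded ratio of degrees excludes the stochastic block model with constant average degree, and it would be interesting to know whether finite memory suffices there, down to the reconstruction threshold. Asynchronous versions, and rules with few enough states to be practical, also remain open.

\appendix
\section*{Appendix}
\section{Useful inequalities}
\begin{theorem}[Functions of independent signs~\cite{BLM13}]\label{thm:signs}
Let $s$ be a vector of independent, possibly biased, random signs. Let $f$ be a multilinear polynomial with $\sum_j(\partial_jf)^2\le v$ at every sign vector. Then $\Var f(s)\le v$ and $\Ex\,e^{f(s)-\Ex f(s)}\le e^{2v}$.
\end{theorem}
The first bound is the Efron--Stein inequality. The second is the bound on the moment generating function in the proof of Theorem~6.7 of~\cite{BLM13}, since changing the $j$-th sign changes $f$ by $2|\partial_jf|$.

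\begin{theorem}[Sub-Gaussian vectors]\label{thm:subgauss}
If $X\in\R^\ell$ satisfies $\Ex\,e^{\langle a,X\rangle}\le e^{v\norm{a}^2/2}$ for all $a$, then $\Ex\,e^{\norm{X}^2/(4v)}\le2^{\ell/2}$.
\end{theorem}
\begin{proof}
For an independent standard Gaussian vector $g$, we have
$\Ex\,e^{\norm{X}^2/(4v)}=\Ex\,e^{\langle g,X\rangle/\sqrt{2v}}\le\Ex\,e^{\norm{g}^2/4}=2^{\ell/2}$.
\end{proof}

\end{document}
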